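# Chirps and White Noise: Asymptotic Equivalence and Its Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ samples of a chirp $A(t)e^{\mathbf iN\varphi(t)}$, or of a sum of chirps, in Gaussian noise of fixed level. The functions $A$ and $\varphi$ are unknown and have Hölder regularity $s>1$. Amplitudes are bounded away from zero, frequencies stay below the Nyquist frequency, and initial phases are normalized. We compare these data, in the sense of Le Cam, with direct observations of the amplitude and the unwrapped phase in Gaussian white noise.

The comparison has three sharp thresholds. For $s>3/2$, each experiment can be simulated from the other at the cost of an arbitrarily small relative increase in the noise level. This holds for real or complex sums of a fixed number of chirps with separated frequencies, and it fails for $s\le 3/2$. For one complex chirp and equal noise levels, the white noise data can be simulated from the samples if and only if $s>7/4$. The two experiments are asymptotically equivalent if and only if $s>5/2$, and their distance is then of exact order $N^{-(2s-5)/(4s+2)}$.

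As an application, we obtain the asymptotic minimax risk, with its constant, for one complex chirp with a periodic Sobolev phase.

**Keywords.** Chirps, Demodulation, Le Cam Deficiency, White Noise Model, Statistical Curvature, Pinsker's Constant.

## 1 Introduction

A sum of $K$ oscillatory components

$$f(t)=\sum_{l=1}^K A_l(t)\,e^{\mathbf iN\varphi_l(t)},\qquad t\in[0,1],$$

is sampled at the points $k/N$, $0\le k<N$. In the *complex problem* and the *real problem* we observe, respectively,

$$y_k=f(k/N)+\sigma(z_k+\mathbf i z_k')\qquad\text{and}\qquad y_k=\Re f(k/N)+\sigma z_k/\sqrt2. \tag{1.1}$$

The $z_k,z_k'$ are independent standard normal variables, and $\sigma$ is known and fixed. The signal completes a number of cycles proportional to the sample size.

### 1.1 Demodulation

It is common to reason about such data as though each amplitude and each phase had been measured separately, with additive Gaussian errors. Tretter [14] justified this for a single tone when every sample has a high signal-to-noise ratio. At a fixed noise level that justification is unavailable: the argument of one sample is far from Gaussian, and the arguments cannot be unwrapped reliably.

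If the simplification were correct nonetheless, every question about chirps would become a question about smoothing. This would include estimating instantaneous frequencies, separating modes, and constructing tests and confidence bands. We determine when it is correct.

### 1.2 Chirps and Statistical Theory

Candès [4] introduced Hölder classes of chirps and asked for the ultimate limits of recovery. For $K=1$ and $2\le s\le3$, he found the minimax mean-squared error to be $N^{-2(s-1)/(2s+1)}$ up to a logarithmic factor. He held up Pinsker's exact theorem [12] as an example of the link with statistical theory that time-frequency analysis lacked. Other work treats particular tasks, such as nonparametric frequency estimation [9].

Asymptotic equivalence treats all tasks at once. It is known for regression [1], density estimation [11], generalized linear models [7] and locally stationary processes [3], among others. In those results the smoothness bounds do not grow with the sample size. Here the phase $N\varphi$ has Hölder norm of order $N$ and is observed through a curved map, and new thresholds appear.

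We use several earlier ideas. Localizing with one half of the data and then exchanging the halves is due to Nussbaum [11]. Gaussian experiments whose second stage has a variance determined by the first appear in Carter [5]. Lower bounds obtained by counting errors over independent blocks appear in Brown and Zhang [2] and in Ray and Schmidt-Hieber [13]. Building a Markov kernel from the positive part of a signed kernel is an idea of Lou, Bresler and Pananjady [10].

### 1.3 Classes of Chirps

Fix $s>1$ and put $d=\lceil s\rceil-1$. Fix also $0<a\le b$, $R>0$, $0<\omega<\pi$ and $\omega_0>0$. The class $\mathcal F_s$ is defined by three conditions.

1. Each $g\in\{A_l,\varphi_l\}$ obeys $|g^{(d)}(t)-g^{(d)}(u)|\le R|t-u|^{s-d}$.
2. $a\le A_l\le b$, $\ |\varphi_l'|\le\omega$ and $|N\varphi_l(0)|\le\omega$.
3. $\varphi_{l+1}'-\varphi_l'\ge\omega_0$. In the real problem, also $\varphi_1'\ge\omega_0$.

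The last two conditions make the components and their unwrapped phases identifiable. They are more restrictive than the conditions of [4], where the amplitude may vanish.

For an integer $s\ge2$ we also consider a Sobolev class $\mathcal S_s$ of single complex chirps. It is defined in the same way, except that condition 1 on the phase is replaced by: $\varphi$ is $1$-periodic and $\int_0^1|\varphi^{(s)}|^2\le R^2$.

### 1.4 Comparing Experiments

Let $\mathcal E_\sigma$ denote the experiment (1.1). Write $\phi=N\varphi$ and $\epsilon=\sigma/\sqrt N$. In the *white noise experiment* $\mathcal G_\sigma$ we observe, independently for each component,

$$dU=A\,dt+\epsilon\,dB,\qquad dV=\phi\,dt+\frac{\epsilon}{W}\,dB'. \tag{1.2}$$

Here $B,B'$ are independent Brownian motions, and $W=W(U)$ is a standard estimate of $A$, specified in (2.2). One cannot put $A$ itself in place of $W$, since the quadratic variation of $V$ would reveal it. If $a=b$, then $W\equiv a$ and (1.2) is the classical white noise model for the phase.

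For experiments $\mathcal P=(P_f)$ and $\mathcal Q=(Q_f)$, the *deficiency* and the *Le Cam distance* are

$$\delta(\mathcal P,\mathcal Q)=\inf_T\sup_f\|TP_f-Q_f\|_{TV},\qquad \Delta(\mathcal P,\mathcal Q)=\max\{\delta(\mathcal P,\mathcal Q),\delta(\mathcal Q,\mathcal P)\},$$

where $T$ ranges over Markov kernels. For any loss with values in $[0,1]$, every risk function attainable in $\mathcal Q$ is attainable in $\mathcal P$ to within $\delta(\mathcal P,\mathcal Q)$.

### 1.5 Three Thresholds

| Simulation | Noise level of the output | Possible if and only if |
|---|---|---|
| both directions | larger by any fixed factor $1+\eta$ | $s>3/2$ |
| chirp to white noise | unchanged | $s>7/4$ |
| white noise to chirp | unchanged | $s>5/2$ |

The table refers to one complex chirp. The positive part of the first row also holds for real and multicomponent signals.

The last two thresholds have a simple origin. The phase can be estimated with an error $\rho$ of size $\gamma=N^{-(s-1)/(2s+1)}$. Demodulating by this estimate leaves

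$$e^{\mathbf i\rho}=1+\mathbf i\rho-\rho^2/2-\mathbf i\rho^3/6+\cdots.$$

The quadratic term is invisible when $\sqrt N\gamma^2\to0$, that is, when $s>5/2$. The cubic term is invisible when $s>7/4$. We show that neither obstruction can be avoided at an unchanged noise level, while a little extra noise removes the whole series.

### 1.6 Organization of the Paper

Section 2 constructs preliminary estimates, and section 3 states the main results. Section 4 treats simulation with extra noise. Sections 5 and 6 prove the upper and lower bounds at equal noise levels. Section 7 derives the minimax constant, and section 8 lists open questions.

## 2 Pilot Estimates

### 2.1 Conventions

Constants may depend on the class, on $\sigma$ and on auxiliary fixed numbers, but never on $N$ or $f$. We take $N$ large. An event is *almost certain* if its complement has probability $O(N^{-D})$ for every $D$.

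For a random function $X$, the notation $X=O_*(r)$ means that $\sup_tE|X(t)|^p\le C_pr^p$ for every $p\ge1$. By Hölder's inequality, such bounds can be multiplied. We set

$$m=N^{3/(2s+1)},\qquad \gamma=\sqrt{m/N}=Nm^{-s},\qquad m_0=N^{1/(2s+1)},\qquad \gamma_0=\sqrt{m_0/N}=m_0^{-s}.$$

Each $A_l$ is Lipschitz and each $\varphi_l'$ is Hölder of exponent $\alpha$, uniformly over the class. Here $\alpha=\min(1,s-1)$ on $\mathcal F_s$ and $\alpha=1/2$ on $\mathcal S_s$.

Three elementary facts are used throughout.

*Splitting.* Let a Gaussian observation have known covariance $\Sigma$, and let $w_j>0$ sum to one. By randomization, the observation can be split into independent copies with the same mean and covariances $\Sigma/w_j$. Their weighted average is the original observation.

*Changing a drift.* Suppose that, conditionally on some data, two processes consist of the same white noise of level $\asymp\epsilon$ with drifts differing by $e$. Then their joint laws with those data are within $C\sqrt N\,E\|e\|_2$ in total variation.

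*Continuous form.* Put $\bar g(t)=g(\lfloor Nt\rfloor/N)$. By sufficiency, the complex problem is equivalent to observing $dY=\bar f\,dt+\epsilon(dB+\mathbf i\,dB')$.

### 2.2 Block Polynomials

For $1\le q\le N^{1-c}$, partition $[0,1)$ into *blocks* of length $\asymp1/q$, each a union of sampling cells. Let $P_q$ be the orthogonal projection onto functions that are polynomials of degree at most $d$ on each block. We write $P_qU$ for the projection of $dU$.

The kernel of $P_q$ is $O(q)$ and vanishes unless both arguments lie in the same block. Hence $P_q$ preserves $O_*$ bounds, and it maps white noise of level $\epsilon$ to $O_*(\sqrt{q/N})$. For $g$ as in condition 1, and for a polynomial $p$ of degree at most $d$, we have on each block $I$

$$|g-P_qg|+q^{-1}|(g-P_qg)'|\le Cq^{-s},\qquad |p|+q^{-1}|p'|\le \frac C{|I|}\int_I|p|. \tag{2.1}$$

The weight in (1.2) is

$$W=P_{m_0}U,\quad\text{clipped to }[a,b]. \tag{2.2}$$

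Thus $W-A=O_*(\gamma_0)$, and almost certainly $\|W-A\|_\infty\le N^{-c}$.

### 2.3 Unwrapping the Phases

**Lemma 2.1** *There is $c_0>0$ such that, at any fixed noise level, the real problem, the complex problem and the white noise experiment all admit estimates with $a\le\tilde A_l\le b$ and*

$$\tilde A_l-A_l=O_*(N^{-c_0}),\qquad \tilde\phi_l-\phi_l=O_*(N^{-c_0}).$$

**Proof.** In (1.2), take $P_qU$ (clipped) and $P_qV$ with $q=N^{1-\alpha/4}$. The bias of $P_qV$ is $O(Nq^{-1-\alpha})=O(N^{-\alpha/2})$, and its noise is $O_*(N^{-\alpha/8})$. This works for any weights in $[a,b]$.

After adding imaginary noise, the real problem is a complex problem with $2K$ separated components. It therefore remains to treat the complex problem. Split the data into two copies.

Cut the first copy into windows of $n_1\asymp N^{\alpha/4}$ samples. Up to an error $O(N^{-\alpha/2})$, each component is a pure tone on a window, with some frequency $\nu_l$. Evaluate the average of $y_ke^{-\mathbf i\xi k}$ over the window, for $\xi$ on a grid of mesh $1/(2n_1)$. Almost certainly, the noise contributes $o(1)$ to all these averages.

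The $l$th tone contributes at least $0.9a$ in modulus at the grid point nearest to $\nu_l$. Elsewhere it contributes at most $C/(n_1|\xi-\nu_l|)$, with distance measured modulo $2\pi$. So the points where the modulus exceeds $a/2$ form $K$ clusters, each within $C/n_1$ of one $\nu_l$. Condition 3 labels the clusters.

Summing these frequency estimates gives sequences $\chi_l(k)$ with $\chi_l(0)=0$, such that $\theta_l(k)=\phi_l(k/N)-\chi_l(k)$ has increments $O(1/n_1)$.

Multiply the second copy by $e^{-\mathbf i\chi_l}$ and average over $n_2\asymp\sqrt{n_1}$ consecutive indices around $k$. The $l$th component gives $A_l(k/N)e^{\mathbf i\theta_l(k)}+O(n_2/n_1)$. Each other component is within $O(n_2/n_1)$ of a tone whose frequency is bounded away from zero modulo $2\pi$, so it contributes $O(n_2/n_1+1/n_2)$. Almost certainly, therefore,

$$\text{average}=A_l(k/N)e^{\mathbf i\theta_l(k)}+O(n_1^{-1/5})\qquad\text{for all }k.$$

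The modulus estimates $A_l$. For the argument, take the principal value at $k=0$, and thereafter the value nearest to the preceding one. Since $|\theta_l(0)|\le\omega<\pi$ and $A_l\ge a$, induction shows that this estimates $\theta_l(k)$ to within $O(n_1^{-1/5})$.

Add $\chi_l$ and extend linearly between samples, which costs a further $O(N^{-\alpha})$. All the phase estimates are $O(N)$, so the exceptional event does not affect the moments. ∎

### 2.4 Refinement

For one chirp, a pair $(\hat A,\psi)$ with $a\le\hat A\le b$ is an *accurate pilot* if the residual $\rho=\phi-\psi$ and the amplitude error obey

$$\rho=O_*(\gamma),\qquad \bar\rho-\rho=O_*(\gamma^3),\qquad \hat A-A=O_*(\gamma_1),\qquad\text{where }\gamma_1=\gamma_0+\gamma^2.$$

**Lemma 2.2** *For one complex chirp in $\mathcal F_s$, both experiments admit an accurate pilot at any fixed noise level.*

**Proof.** Suppose that $\psi$ is in the range of $P_m$ and that $\rho=O_*(r)$ with $r\ge\gamma$. Apply (2.1) to $\varphi$ and to the block polynomial $P_m\phi-\psi$. It shows that the supremum of $|\rho'|$ over a block is $O_*(mr)$. Hence

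$$\bar\rho-\rho=O_*(\gamma^2r). \tag{2.3}$$

In the white noise experiment we may therefore take $(W,P_mV)$.

In the chirp experiment, start from $\psi=P_m\tilde\phi$. With a fresh copy of the data, form

$$\psi_{\rm new}=P_m\big[\psi\,dt+\tilde A^{-1}\Im(e^{-\mathbf i\bar\psi}dY)\big].$$

The bracket has drift $\phi+(\bar A\sin\bar\rho/\tilde A-\rho)$. By (2.3), the last term is $O_*(r(N^{-c_0}+r^2+\gamma^2))$. The bias and the noise of $P_m$ add $O_*(\gamma)$.

Thus each step replaces $r$ by $rN^{-c}+\gamma$, and a bounded number of steps gives $r=\gamma$. Finally, let $\hat A$ be $P_{m_0}\Re(e^{-\mathbf i\bar\psi}dY)$, computed from one more copy and clipped. Its error is $O_*(\gamma_0+\gamma^2)$. ∎

## 3 Main Results

The first theorem reduces chirps to white noise, up to the noise level.

**Theorem 3.1** *Consider the real or complex problem over $\mathcal F_s$ with $K$ fixed, or the complex problem over $\mathcal S_s$. For all $\eta,\kappa>0$,*

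$$\delta(\mathcal E_\sigma,\mathcal G_{(1+\eta)\sigma})+\delta(\mathcal G_\sigma,\mathcal E_{(1+\eta)\sigma})\le C\,N^{3/2-s+\kappa}. \tag{3.1}$$

*In particular, both deficiencies tend to zero when $s>3/2$. For one complex chirp in $\mathcal F_s$ with $1<s\le3/2$, the deficiency $\delta(\mathcal E_\sigma,\mathcal G_{\sigma'})$ stays bounded away from zero for every fixed $\sigma'$.*

Let $r_{\mathcal E}(\sigma)$ and $r_{\mathcal G}(\sigma)$ be the minimax risks for any sequence of losses with values in $[0,1]$. For $s>3/2$, Theorem 3.1 gives

$$r_{\mathcal G}\big(\sigma/(1+\eta)\big)-o(1)\le r_{\mathcal E}(\sigma)\le r_{\mathcal G}\big((1+\eta)\sigma\big)+o(1).$$

So any sharp constant that depends continuously on the noise level transfers from white noise to chirps. In this sense, nothing is lost by observing the sum of separated modes instead of observing each mode alone.

The next two theorems compare equal noise levels.

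**Theorem 3.2** *For one complex chirp in $\mathcal F_s$, the deficiency $\delta(\mathcal E_\sigma,\mathcal G_\sigma)$ tends to zero if $s>7/4$. It stays bounded away from zero if $1<s\le7/4$.*

**Theorem 3.3** *For one complex chirp in $\mathcal F_s$, $s>1$, and large $N$,*

$$\Delta(\mathcal E_\sigma,\mathcal G_\sigma)\asymp\delta(\mathcal G_\sigma,\mathcal E_\sigma)\asymp\min\big(1,\;N^{(5-2s)/(4s+2)}\big).$$

*The experiments are thus asymptotically equivalent if and only if $s>5/2$.*

For $7/4<s\le5/2$, the chirp is therefore *strictly more informative* than its amplitude and phase in white noise. This is so even when the amplitude is known, although the map $\phi\mapsto e^{\mathbf i\phi}$ contracts distances. The source of the extra information is the curvature of the circle, in the sense of Efron [6].

Finally, we give the analogue of Pinsker's theorem.

**Theorem 3.4** *Let $s\ge2$ be an integer. In the complex problem over $\mathcal S_s$,*

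$$\inf_{\hat f}\sup_{\mathcal S_s}E\int_0^1|\hat f-f|^2=(1+o(1))\,\Pi_s\,(bR)^{\frac2{2s+1}}\,\sigma^{\frac{4s}{2s+1}}\,N^{-\frac{2(s-1)}{2s+1}},$$

*where $\Pi_s=(2s+1)^{1/(2s+1)}\big(\frac{s}{\pi(s+1)}\big)^{2s/(2s+1)}$ is Pinsker's constant.*

## 4 Simulation with Extra Noise

### 4.1 From Unbiased Estimates to Gaussian Observations

We first show that small unbiased estimates of a vector can be turned into an almost exactly Gaussian observation of it.

**Lemma 4.1** *Let $J\ge2$ be an integer. In any dimension there is a Markov kernel with the following property. Suppose $\xi_1,\dots,\xi_J$ are independent random vectors with common mean $h$, and $E\|\xi_i\|^J\le\theta^J\le1$. Then the kernel maps $(\xi_1,\dots,\xi_J)$ to a vector whose law is within $C_J\theta^J$ of $N(h,I)$.*

**Proof.** Let $\mu$ be the standard Gaussian measure, and put

$$r(\zeta)=1+\sum_{j=1}^J\frac1{j!}\,{:}\langle\zeta,\xi_1\rangle\cdots\langle\zeta,\xi_j\rangle{:}\,,$$

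where the colons denote the Wick product with respect to $\mu$. We use three standard facts [8, Chapters 3 and 5].

- The Wick product is multilinear in the $\xi_i$ and has mean zero.
- Its norm in $L_p(\mu)$, $p\ge2$, is at most $(p-1)^{j/2}\sqrt{j!}\,\prod_{i\le j}\|\xi_i\|$.
- $e^{\langle\zeta,h\rangle-\|h\|^2/2}=\sum_{j\ge0}{:}\langle\zeta,h\rangle^j{:}/j!$, and the terms are orthogonal with squared norms $\|h\|^{2j}/j!$.

The kernel draws $\zeta$ from the density proportional to $r_+$ with respect to $\mu$. Since $\int r\,d\mu=1$, this density is within $2\int r_-\,d\mu$ of $r$ in $L_1(\mu)$. Now $r_-\le|r-1|^J$, so

$$E\int r_-\,d\mu\le C_J\sum_{j=1}^J\prod_{i\le j}E\|\xi_i\|^J\le C_J'\theta^J.$$

By independence and multilinearity, $Er$ is the exponential series truncated at $j=J$. Since $\|h\|\le\theta$, it is within $2\theta^{J+1}$ of the density of $N(h,I)$ in $L_2(\mu)$. ∎

### 4.2 A Delta Method of Arbitrary Order

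**Lemma 4.2** *Let $F$ be a smooth map from a ball about the origin of $\mathbb R^p$ into a Euclidean space, with $F(0)=0$ and $\|F'(0)\|\le1+\eta$. For every $J\ge2$ and all small $\tau$, there is a Markov kernel taking $N(u,\tau^2I)$ to within $C\tau^J$ of*

$$N\big(F(u),(1+\eta)^4\tau^2I\big),\qquad\text{for all }|u|\le\tau.$$

*The constants depend only on $p$, $\eta$, $J$, the radius of the ball and bounds on the first $J+1$ derivatives of $F$.*

**Proof.** Write $L=F'(0)$. By Taylor's formula,

$$F(u)=Lu+h(u)+O(\tau^{J+1}),\qquad h(u)=\sum_{j=2}^JT_j(u,\dots,u),$$

with bounded multilinear maps $T_j$. The remainder costs $O(\tau^J)$ in total variation.

Split the observation into a main copy of variance $(1+\eta)\tau^2$ and $J^2$ auxiliary copies of variance $O(\tau^2)$. Applying $L$ to the main copy and adding noise gives $N(Lu,(1+\eta)^3\tau^2I)$.

From $J$ auxiliary copies $X_1,\dots,X_J$, form $\sum_jT_j(X_1,\dots,X_j)$. This vector has mean $h(u)$ and norm $O_*(\tau^2)$, and we have $J$ independent versions of it. Put $\tau_1^2=\eta(1+\eta)^3\tau^2$. Lemma 4.1, applied after division by $\tau_1$, turns these versions into $N(h(u),\tau_1^2I)$ with error $O(\tau^J)$. The two outputs are independent, and we add them. ∎

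### 4.3 Proof of Theorem 3.1

Since $\eta$ is arbitrary, we may increase the noise level by a factor $1+\eta$ a bounded number of times. Take

$$n=N^c,\qquad q=N/n,\qquad 0<c<\min(c_0,\alpha/4,\kappa/s).$$

*The pilot.* Set aside a copy carrying a small fixed fraction of the precision, and apply Lemma 2.1 to it. Let $\psi_l=P_q\tilde\phi_l$, and let $\hat A_l$ be the average of $\tilde A_l$ on each block. We condition on this pilot.

Let $\mathcal G^\circ$ be the experiment (1.2) with weights $\hat A_l$ in place of $W_l$. We first compare $\mathcal E$ with $\mathcal G^\circ$.

*Reduction to blocks.* Replace $A_l$ and $\phi_l$ by $P_qA_l$ and $P_q\phi_l$. In both experiments the drift changes by $O(Nq^{-s})$ in $L_2$. On $\mathcal F_s$ this is (2.1). On $\mathcal S_s$ it follows from

$$\sup_I|\varphi-P_q\varphi|\le C|I|^{s-1/2}\|\varphi^{(s)}\|_{L_2(I)}.$$

The total cost is $O(N^{3/2}q^{-s})=O(N^{3/2-s+\kappa})$.

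On a block $I$ containing $n_I$ samples, write

$$P_qA_l=\hat A_l+u_{l,1},\qquad P_q\phi_l=\psi_l+u_{l,2}/\hat A_l.$$

The family $u$ of these polynomials lies in a space of dimension $2K(d+1)$. We give this space the norm $|u|^2=|I|^{-1}\int_I\sum_l(u_{l,1}^2+u_{l,2}^2)$. Almost certainly, $|u|\le1/n$ on every block.

Put $\tau=\sigma/\sqrt{n_I}$. By sufficiency, $\mathcal G^\circ$ on $I$ amounts to observing $N(u,\tau^2I)$. The complex problem amounts to observing $N(F(u),\tau^2I)$, where

$$F(u)=\sum_l\Big[(\hat A_l+u_{l,1})\,e^{\mathbf iu_{l,2}/\hat A_l}-\hat A_l\Big]e^{\mathbf i\psi_l}.$$

Here $F(u)$ is evaluated at the samples in $I$ and measured in root mean square. In the real problem, replace $F$ by $\sqrt2\,\Re F$. Each derivative of $F$ is bounded on the unit ball, uniformly in $N$.

*The differential is nearly an isometry.* In the complex problem, $L=F'(0)$ sends $u$ to $\sum_l(u_{l,1}+\mathbf iu_{l,2})e^{\mathbf i\psi_l}$. The diagonal terms of $\|Lu\|^2$ are Riemann sums for $|u|^2$. The other terms are averages of a polynomial times $e^{\mathbf i(\psi_l-\psi_{l'})}$ with $l\ne l'$. In the real problem, factors $e^{\mathbf i(\psi_l+\psi_{l'})}$ occur as well.

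On $I$, each $\psi_l$ is within $o(1)$ of an affine function whose slope per sample is a value of $\varphi_l'$. By conditions 2 and 3, all the resulting frequencies are bounded away from zero modulo $2\pi$. Summation by parts gives $L^*L=I+o(1)$.

*The two simulations.* Lemma 4.2, applied to $F$, takes the Gaussian block to the chirp block.

For the converse, apply $L^+=(L^*L)^{-1}L^*$ to the chirp block and add noise. This gives $N(G(u),(1+\eta)^2\tau^2I)$, where $G=L^+F$. We have $G(0)=0$ and $G'(0)=I$, so $G$ has an inverse with bounded derivatives on a ball of fixed radius. Also $|G(u)|\le2/n\le\tau$. Lemma 4.2, applied to $G^{-1}$, gives the Gaussian block.

In either direction, the errors summed over the blocks are $O(Nn^{-J/2})$. This is negligible for large $J$.

*The weights.* Almost certainly, $W_l/\hat A_l\to1$ uniformly. To pass from $\mathcal G^\circ$ to $\mathcal G$, first raise the noise level of $U_l$ by the factor $1+\eta$ and compute $W_l$. Then add noise to $V_l$ to reach the level required in (1.2).

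To pass from $\mathcal G$ to $\mathcal G^\circ$, split off the pilot copy of $U_l$ and compute $\hat A_l$. Add noise to $V_l$ to bring its level to $(1+\eta)\epsilon/\hat A_l$. Outside the exceptional event, the conditional law of the result depends on $U_l$ only through the pilot copy. Then split off the pilot copy of $V_l$. This proves (3.1).

*Sharpness.* Let $s\le3/2$ and $A\equiv b$. For small $c$, both $\varphi=0$ and $\varphi=cN^{-s}\sin(2\pi Nt)$ belong to the class, and they give identical samples. In $\mathcal G_{\sigma'}$, their drifts differ by at least $c'N^{3/2-s}\ge c'$ noise units. Their laws are therefore at a distance bounded below, and no kernel can approximate both. ∎

## 5 Upper Bounds

In this section and the next, there is one complex chirp in $\mathcal F_s$.

### 5.1 Localization

Write $\mathcal E'=\mathcal E_{\sqrt2\sigma}$ and $\mathcal G'=\mathcal G_{\sqrt2\sigma}$. By splitting, $\mathcal E_\sigma$ is equivalent to $\mathcal E'\otimes\mathcal E'$. The analogous statement for $\mathcal G$ holds approximately.

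**Lemma 5.1** $\Delta(\mathcal G_\sigma,\mathcal G'\otimes\mathcal G')\le C\sqrt N\gamma\gamma_0$.

**Proof.** After splitting, both experiments consist of $U_1,U_2$ and two conditionally independent phase observations $V_1,V_2$. They differ only in the weights, which are $(W,W)$ in one and $(W(U_1),W(U_2))$ in the other. All these weights are $A+O_*(\gamma_0)$.

To change the weight of $V_2$ from $w$ to $w'$, take $\psi=P_mV_1$ and form

$$\psi\,dt+\frac w{w'}\,(dV_2-\psi\,dt). \tag{5.1}$$

This has the required noise. Its drift differs from $\phi$ by $(w/w'-1)\rho=O_*(\gamma\gamma_0)$. Now change the weight of $V_1$ in the same way, using the new $V_2$ for the pilot. ∎

Suppose that, given an accurate pilot computed from independent data, we can convert $\mathcal E'$ into $\mathcal G'$ with expected conditional error $\theta$. Use the first half of $\mathcal E'\otimes\mathcal E'$ to convert the second. Up to an error $\theta$, the result is $\mathcal E'\otimes\mathcal G'$ with independent factors. Then use the second half to convert the first. By Lemmas 2.2 and 5.1,

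$$\delta(\mathcal E_\sigma,\mathcal G_\sigma)\le2\theta+C\sqrt N\gamma\gamma_0. \tag{5.2}$$

The same argument applies with $\mathcal E$ and $\mathcal G$ exchanged.

### 5.2 The Upper Bound in Theorem 3.3

Given the pilot, write $e^{-\mathbf i\bar\psi}dY=dX+\mathbf i\,dZ$. The processes $X$ and $Z$ have independent white noises, and their drifts are

$$\bar A\cos\bar\rho=A+O_*(\gamma^2),\qquad \bar A\sin\bar\rho=A\rho+O_*(\gamma^3). \tag{5.3}$$

The data of $\mathcal G'$ are in bijection with $(U,Z^*)$, where $dZ^*=W(dV-\psi\,dt)$. Given $U$, the process $Z^*$ has the same noise as $Z$, and its drift is $W\rho=A\rho+O_*(\gamma\gamma_0)$.

Change the drift of $Z^*$ to that of $Z$, which makes it independent of $U$. Then change the drift of $U$ to that of $X$. This shows that the laws of $(U,Z^*)$ and $(X,Z)$ are within $C\sqrt N\gamma^2$.

The comparison serves in both directions. Since $\gamma_0\le\gamma$, (5.2) gives

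$$\Delta(\mathcal E_\sigma,\mathcal G_\sigma)\le C\sqrt N\gamma^2=C\,N^{(5-2s)/(4s+2)}.\qquad∎$$

### 5.3 The Upper Bound in Theorem 3.2

We may assume that $7/4<s\le5/2$. Then $\sqrt N\gamma\gamma_1\to0$, because $\sqrt N\gamma^3\to0$ for $s>7/4$ and $\sqrt N\gamma\gamma_0\to0$ for $s>3/2$. What remains is to remove the quadratic term from the drift of $X$.

*Step 1: the phase.* Put $dV^0=\psi\,dt+dZ/\hat A$. By (5.3), at a cost $O(\sqrt N\gamma\gamma_1)$ we may assume that $V^0$ has drift exactly $\phi$. Its weight is $\hat A$, and given the pilot it is independent of $X$.

*Step 2: the amplitude.* The drift of $X$ is

$$A-\tfrac12\hat A\rho^2+O_*(\gamma^2\gamma_1+N^{-1}). \tag{5.4}$$

We estimate $\rho^2$ from $V^0$. Since $s>7/4$, we can choose

$$q_0=N^{u},\quad q_1=N^{v},\qquad u>\frac1{2s},\quad v>\frac5{4s},\quad u+v<1.$$

Since $s\le5/2$, we have $q_1\ge m$. Split $V^0$ into two copies $V'$ and $V''$, and put

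$$\hat\rho=P_{q_1}V'-\psi=\rho+\beta+\zeta.$$

Here $\beta=P_{q_1}\phi-\phi=O(Nq_1^{-s})$. Given the pilot, $\zeta$ is a centered Gaussian process that is independent across the $q_1$-blocks and has a known variance $\varsigma(t)=O(q_1/N)$. All three terms are $O_*(\sqrt{q_1/N})$. Define

$$dS=2\hat\rho\,(dV''-\psi\,dt)-\hat\rho^2\,dt+\varsigma\,dt.$$

Using $2\hat\rho\rho-\hat\rho^2=\rho^2-(\beta+\zeta)^2$, we obtain

$$dS=(\rho^2-\beta^2)\,dt+dM,\qquad dM=-(2\beta\zeta+\zeta^2-\varsigma)\,dt+2\hat\rho\,(dV''-\phi\,dt).$$

For any unit vector $e\in L_2$, we claim that $E(\int e\hat A\,dM)^2\le Cq_1/N^2$. The first part of $dM$ is centered and independent across blocks, so its contribution is at most

$$C\,(q_1/N)^2\sum_I\Big(\int_I|e|\Big)^2\le Cq_1/N^2.$$

The second part contributes at most $CN^{-1}\sup_tE\hat\rho(t)^2\le Cq_1/N^2$. Summing over an orthonormal basis of the range of $P_{q_0}$ gives

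$$E\|P_{q_0}(\hat A\,dM)\|_2^2\le Cq_0q_1/N^2.$$

Now let $dU$ be $P_{q_0}(dX+\frac12\hat A\,dS)$, plus fresh white noise on the orthogonal complement of the range of $P_{q_0}$. Given the pilot, $V'$ and $V''$, the noise in $U$ is white and has the correct level. By (5.4), replacing its drift by $A$ costs at most

$$C\Big(\sqrt N\gamma^2\gamma_1+N^{-1/2}+\sqrt N\,q_0^{-s}+N^{5/2}q_1^{-2s}+\sqrt{q_0q_1/N}\Big).$$

Each term tends to zero. After this replacement, $U$ is independent of $V^0$ and of the pilot.

*Step 3: the weight.* Apply (5.1) to $V^0$ with $w=\hat A$ and $w'=W(U)$. This costs $O(\sqrt N\gamma\gamma_1)$ and produces the data of $\mathcal G'$. The bound (5.2) completes the proof. ∎

## 6 Lower Bounds

### 6.1 Accumulating Small Advantages

**Lemma 6.1** *Let $\mathcal P$ and $\mathcal Q$ have the same finite parameter set. Suppose that, for some prior and some loss with values in $[0,1]$, their Bayes risks obey $c_1\le r_{\mathcal Q}<r_{\mathcal P}\le1-c_1$. Then, for large $n$,*

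$$\delta(\mathcal P^{\otimes n},\mathcal Q^{\otimes n})\ge c\,\min\big(1,\sqrt n\,(r_{\mathcal P}-r_{\mathcal Q})\big),$$

*where each factor has its own parameter and $c$ depends only on $c_1$.*

**Proof.** Use the product prior and take one action in each factor. Toss independent coins whose probabilities of heads are the $n$ losses. The total loss is the probability of more than $j$ heads.

Given the data, the parameters are independent. The total posterior loss is therefore an increasing function of each of the $n$ posterior losses, and the factorwise Bayes rule is optimal. The Bayes risk is $P(\mathrm{Bin}(n,r)>j)$, with $r=r_{\mathcal P}$ or $r=r_{\mathcal Q}$.

The derivative of this expression in $r$ is $nP(\mathrm{Bin}(n-1,r)=j)$. For $j=\lfloor nr_{\mathcal Q}\rfloor$ and $|r-r_{\mathcal Q}|\le n^{-1/2}$, it is at least $c\sqrt n$. ∎

### 6.2 Hypercubes

Let $g\ne0$ be a smooth function supported in $(0,1)$, and put $\ell=\lfloor N/m\rfloor/N$. For $n\le m$, consider

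$$A\equiv b,\qquad \phi=\sum_{j=0}^{n-1}\theta_jg_j,\qquad g_j(t)=\gamma\,g(t/\ell-j),\qquad\theta_j\in\{-1,0,1\}.$$

If $g$ is small enough, these chirps belong to $\mathcal F_s$. Restricting the parameter set can only decrease a deficiency.

Let $\mathcal H$ be the experiment $dV=\phi\,dt+(\epsilon/b)\,dB'$. On this family $U$ is pure noise and $W\le b$, so $\delta(\mathcal H,\mathcal G)=0$. In the other direction, multiplying $dV$ by $W/b$ gives

$$\delta(\mathcal G,\mathcal H)\le C\sqrt{Nn\ell}\;\gamma\gamma_0\le C\sqrt n\,\gamma_0. \tag{6.1}$$

Both $\mathcal H$ and $\mathcal E$ are products of $n$ identical factors. A factor of $\mathcal H$ reduces to $N(\theta h,1)$. Since the sine is odd and the cosine is even, a factor of $\mathcal E$ reduces to two independent variables

$$X_1\sim N(\theta h_1,1),\qquad X_2\sim N(\theta^2h_2,1).$$

Here

$$h^2=\frac{b^2N}{\sigma^2}\int g_0^2,\qquad h_1^2=\frac{b^2}{\sigma^2}\sum_k\sin^2g_0(k/N),\qquad h_2^2=\frac{b^2}{\sigma^2}\sum_k\big(1-\cos g_0(k/N)\big)^2.$$

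The support of $g_0$ contains $\asymp\gamma^{-2}$ samples, so the trapezoidal rule for $\int g_0^2$ has relative error $O(\gamma^4)$. Expanding the sine and cosine gives

$$h\asymp1,\qquad |h-h_1|=O(\gamma^2),\qquad h_2\asymp\gamma,\qquad h^2-(h_1^2+h_2^2)\asymp\gamma^2. \tag{6.2}$$

The last relation uses $|e^{\mathbf ix}-1|^2=x^2-x^4/12+O(x^6)$.

### 6.3 The Lower Bound in Theorem 3.2

Restrict to $\theta_j\in\{0,1\}$, with the uniform prior and zero-one loss. The two hypotheses are at distance $h$ in $\mathcal H$ and at distance $(h_1^2+h_2^2)^{1/2}$ in $\mathcal E$. By (6.2), the Bayes risk of one factor is larger in $\mathcal E$ by at least $c\gamma^2$.

When $s\le7/4$ we have $\gamma^{-4}\le m$, so we may take $n=\lfloor\gamma^{-4}\rfloor$. Lemma 6.1 and (6.1) give

$$\delta(\mathcal E,\mathcal G)\ge\delta(\mathcal E,\mathcal H)-\delta(\mathcal G,\mathcal H)\ge c-C\gamma_0/\gamma^2.$$

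Finally, $\gamma_0/\gamma^2=N^{(s-2)/(2s+1)}\to0$. ∎

### 6.4 The Lower Bound in Theorem 3.3

Two hypotheses cannot detect curvature, so we use all three, with the uniform prior. Let $p=(p_-,p_0,p_+)$ denote the posterior distribution, and consider the quadratic form

$$p^TQp=p_+p_--e^{-h_1^2}p_0^2.$$

If only $X_1$ is observed, the likelihoods are proportional to $e^{\theta h_1X_1-\theta^2h_1^2/2}$, and the form vanishes identically. If $X_2$ is observed as well, then

$$p^TQp=e^{-h_1^2}p_0^2\,\big(e^{2h_2X_2-h_2^2}-1\big).$$

On the event $\{|X_1|\le1,\ 1\le X_2\le2\}$ this is at least $ch_2$. Hence $E|p^TQp|\ge c\gamma$.

We now build a decision problem that rewards this departure from zero. The matrices $Q_\pm=I\pm Q$ are positive semidefinite and have norm at most $2$. An action consists of a probability vector $u$ and a sign, and its loss is

$$u^TQ_\pm u-2(Q_\pm u)_\theta\in[-6,6].$$

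For a given sign, the posterior loss is minimized at $u=p$, where it equals $-p^TQ_\pm p$. Choosing the better sign, we find that the Bayes risk is

$$-E\|p\|^2-E|p^TQp|.$$

By Jensen's inequality, observing $X_2$ does not decrease $E\|p\|^2$. So the risk in a factor of $\mathcal E$ is smaller, by at least $c\gamma$, than the risk based on $X_1$ alone. By (6.2), the latter is within $O(\gamma^2)$ of the risk in a factor of $\mathcal H$.

Rescale the loss to $[1/4,3/4]$ and apply Lemma 6.1 with $n=\lfloor m\rfloor$. Since $\delta(\mathcal H,\mathcal G)=0$,

$$\delta(\mathcal G,\mathcal E)\ge\delta(\mathcal H,\mathcal E)\ge c\min(1,\sqrt m\,\gamma)=c\min\big(1,N^{(5-2s)/(4s+2)}\big).\qquad∎$$

## 7 The Minimax Constant

We prove Theorem 3.4. We may assume that $|\hat f|\le b$, so the loss is bounded. For $s\ge2$ and small $\kappa$, the right side of (3.1) is $o(\gamma^2)$. The claimed risk is of order $\gamma^2$ and its constant is continuous in $\sigma$. It therefore suffices to prove the theorem for $\mathcal G_\sigma$.

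We recall Pinsker's calculation ([12]; [15, Chapter 3]). Put $\Lambda=bNR$, and define $M\asymp m$ and the multipliers $\ell_j$, $j\in\mathbb Z$, by

$$\epsilon^2\sum_{j\ne0}(2\pi j)^{2s}\big(|M/j|^s-1\big)_+=\Lambda^2,\qquad \ell_j=\big(1-|j/M|^s\big)_+.$$

On periodic functions with $\|g^{(s)}\|_2\le\Lambda$, the Fourier multiplier $(\ell_j)$ has squared bias at most $\epsilon^2\sum\ell_j(1-\ell_j)$. Moreover,

$$\epsilon^2\sum_j\ell_j\sim\Pi_s\,\Lambda^{2/(2s+1)}\epsilon^{4s/(2s+1)},$$

which is the value claimed in the theorem.

*Upper bound.* Let $\hat\phi$ be the result of applying this multiplier to $dV$, and let $k$ be its convolution kernel on the circle. Put $\hat f=We^{\mathbf i\hat\phi}$. Then

$$|\hat f-f|\le|W-A|+A|\hat\phi-\phi|,$$

and the first term has mean square $O(\gamma_0^2)=o(\gamma^2)$. Since $A\le b$,

$$E\int A^2(\hat\phi-\phi)^2\le\epsilon^2\sum_j\ell_j(1-\ell_j)+\epsilon^2\,E\iint\frac{A(t)^2\,k(t-u)^2}{W(u)^2}\,dt\,du.$$

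We have $\int k^2\asymp M$, while

$$\int k(t)^2|e^{2\pi\mathbf it}-1|^2\,dt=\sum_j(\ell_{j+1}-\ell_j)^2=O(1/M).$$

So $k^2/\int k^2$ is an approximate identity. As $W-A=O_*(\gamma_0)$, the expected double integral is $(1+o(1))\sum\ell_j^2$. The total is $(1+o(1))\,\epsilon^2\sum\ell_j$.

*Lower bound.* Take $A\equiv b$. It is enough to work in the more informative experiment $\mathcal H$, where $g=b\phi$ is observed in white noise of level $\epsilon$.

Fix a small $\eta>0$, and index the real trigonometric basis by $j\in\mathbb Z$. Give $g$ independent centered Gaussian coefficients, with variances

$$(1-\eta)\,\epsilon^2\big(|M/j|^s-1\big)\qquad\text{for }\eta M\le|j|\le M,$$

and zero otherwise. Then $\phi=O_*(\gamma)$ and $\phi'=O_*(m\gamma)$. By Gaussian concentration, the resulting chirp almost certainly belongs to $\mathcal S_s$. Because the loss is bounded, the minimax risk is at least the Bayes risk minus $o(\gamma^2)$.

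For any estimator,

$$\|\Im\hat f-g\|_2\le\|\hat f-f\|_2+b\|\sin\phi-\phi\|_2,$$

and the last term is $O_*(\gamma^3)$. The Bayes risk for estimating $g$ is at least $(1-\eta)\epsilon^2\sum_{|j|\ge\eta M}\ell_j$, which is $(1-O(\eta))\,\epsilon^2\sum_j\ell_j$. Let $N\to\infty$, and then $\eta\to0$. ∎

## 8 Discussion

For $s>3/2$, and up to an arbitrarily small change in the noise level, the statistical theory of chirps with nonvanishing amplitudes and separated frequencies is the theory of smooth functions in white noise. At an unchanged noise level, the curvature of the circle separates the two theories, and it does so at different smoothness in the two directions.

### 8.1 Further Issues

Our proofs use the lower bound on the amplitudes and the separation of the frequencies. Where an amplitude vanishes or two frequencies meet, the phases may not be identifiable, and we expect that a different limit experiment is needed. Theorems 3.2 and 3.3 are proved for one complex chirp only. We have not determined the corresponding thresholds for real or multicomponent signals.

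### 8.2 Challenge

For $7/4<s\le5/2$, the samples carry information that (1.2) lacks. Section 6.4 locates it in the radial fluctuations of the data, which perturb the observed Fisher information about the phase. Is the chirp experiment in this range equivalent to a white noise model for the phase with a rapidly fluctuating, observed, random precision?
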